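# A Short Proof of the Large Sample Properties of Weighted Quantile Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of an exposure on the tail of an outcome distribution can be summarized by a weighted quantile treatment effect (WQTE). The main theorem of Sun, Moodie and Nešlehová (2021) states that their WQTE estimator is consistent and asymptotically normal with a specified variance, whether the propensity score is known or estimated uniformly consistently. We give a one-page argument that uses the law of large numbers, Chebyshev's inequality and the central limit theorem. It proves consistency in the full stated generality. The normality claim is false as printed, and we give counterexamples for both known and estimated scores. For a known score, our argument proves normality with the correct variance. For an estimated score, it gives a necessary and sufficient condition for root-$n$ consistency of each quantile, together with a linear expansion. A separate short calculation recovers the printed variance for series logistic regression.

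**Keywords:** weighted quantile treatment effect, propensity score, balancing weights, Bahadur representation

## 1 Introduction

When a pollutant is harmful mainly at high concentrations, an intervention is better judged by its effect on an upper quantile than by its effect on the mean. Motivated by such questions, Sun, Moodie and Nešlehová (2021), henceforth SMN, defined the weighted quantile treatment effect (WQTE). They estimate it by a difference of two weighted sample quantiles, with balancing weights (Li et al., 2018) built from the propensity score (PS). Their main result is that this estimator is consistent and asymptotically normal. It is stated as their Theorem 2 for the true PS and as their Theorem 3 for an estimated PS.

Earlier proofs for estimators of this type mostly follow one of two routes. The first approximates the convex objective function by a quadratic and then applies a theorem on convergence of minimizers. Firpo (2007) does this for the population quantile treatment effect, drawing on the series logit analysis of Hirano et al. (2003). Avella-Medina et al. (2025) do so for a known PS without strict overlap. The second route uses empirical processes. For the WQTE with a parametric PS, Sun et al. (2023) verify a Donsker property and apply a general theorem on estimating equations. The proofs of SMN are in a supplement that we have not consulted, so our comments concern the statements in the arXiv version.

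In this article, we work only with the sign of the estimating function at non-random points. The approach is classical for ordinary quantiles (Serfling, 1980, Section 2.3), and the variance bound and finite grid that we use are those of Ghosh (1971). What makes it suffice here is that an increment of a weighted empirical distribution function is a sum of terms of one sign. A small relative error in the weights therefore causes only a small relative error in the increment, however the weights depend on the data. No quadratic expansion, argmin theorem or Donsker class is needed, and known and estimated scores are treated together. Related bounds on local increments appear in Li et al. (2026) for dependent data and in Galvao et al. (2026), who handle sample-dependent weights by a pathwise Hölder inequality.

The argument also shows that the normality statement of SMN cannot be proved as printed. With the true PS, the variance is in general larger than stated, a phenomenon well known for average effects (Hirano et al., 2003). With a PS that is merely uniformly consistent, the root-$n$ rate can fail. We determine exactly when the printed variance is right for the true PS, and we prove that a series logit PS attains it.

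Section 2 contains the assumptions, results and counterexamples. Section 3 treats other weights, and Section 4 concludes. Complete proofs are in the Appendix, and they use no result of SMN.

## 2 Methodology

We observe $n$ independent copies of $(X,Z,Y)$, where $X\in\mathcal X$ is a covariate vector, $Z\in\{0,1\}$ is the exposure and $Y$ is the outcome. The potential outcomes are $Y(0)$ and $Y(1)$, and the PS is $e(X)=\Pr(Z=1\mid X)$. We write $\mathbb P_n$ for the sample average, often omit the argument $X$, and fix $\tau\in(0,1)$.

### 2.1 Main assumptions

As in SMN, the target population is specified by a function $g>0$ with $\mathrm E[g^2(X)]<\infty$. Each $Y(j)$ has a conditional density $f_{Y(j)\mid X}$, and its distribution function is strictly increasing wherever its value lies in $(0,1)$. The next two assumptions are also theirs.

**Assumption 1.** Units do not interfere, $Y=Y(Z)$, and $(Y(0),Y(1))\perp Z\mid X$. For some $c>0$, we have $c<e<1-c$ on $\mathcal X$.

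**Assumption 2.** The estimate $\hat e$ satisfies $\sup_{x\in\mathcal X}|\hat e(x)-e(x)|\xrightarrow{p}0$ and takes values in a fixed interval $[\epsilon_1,\epsilon_2]\subset(0,1)$.

The choice $\hat e=e$ satisfies Assumption 2, so the known PS is a special case.

### 2.2 Identification of the WQTE

For $j=0,1$, let
$$
{}^wF_j(y)=\mathrm E[g\,\mathbf 1\{Y(j)\le y\}]\,/\,\mathrm E[g].
$$
Since $g>0$, this distribution has the same null sets as that of $Y(j)$. It is therefore continuous, and ${}^wF_j(y)=\tau$ has a unique solution $q_j$. The WQTE is $\Delta=q_1-q_0$.

Put $e_1=e$ and $e_0=1-e$, and define $\hat e_1,\hat e_0$ likewise. The true and estimated weights are
$$
w_j=g\,\mathbf 1\{Z=j\}/e_j,\qquad \hat w_j=g\,\mathbf 1\{Z=j\}/\hat e_j .
$$
By Assumption 1, $\mathrm E[w_j\mid X,Y(j)]=g$, and $Y=Y(j)$ whenever $w_j\neq0$. Hence
$$
M_j(y):=\mathrm E\big[w_j(\mathbf 1\{Y\le y\}-\tau)\big]=\mathrm E[g]\,\{{}^wF_j(y)-\tau\},\tag{1}
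$$
which has the sign of $y-q_j$. The estimator is $\hat\Delta=\hat q_1-\hat q_0$, where $\hat q_j$ is any measurable minimizer of
$$
y\mapsto\mathbb P_n[\hat w_j\,\rho_\tau(Y-y)],\qquad \rho_\tau(u)=u(\tau-\mathbf 1\{u<0\}).\tag{2}
$$

### 2.3 Large Sample Properties

The variance in SMN involves division by $h_j=\mathrm E[g(X)f_{Y(j)\mid X}(q_j\mid X)]$. A density can be altered at a single point, so that formula needs a convention, which we make explicit.

**Assumption 3.** For $j=0,1$, we have $0<h_j<\infty$ and $M_j'(q_j)=h_j$.

By Tonelli's theorem, this holds whenever $y\mapsto\mathrm E[g f_{Y(j)\mid X}(y\mid X)]$ is finite, positive and continuous at $q_j$. It is not needed for consistency.

Let $D_j=\mathbf 1\{Y\le q_j\}-\tau$ and $m_j=\mathrm E[D_j\mid X,Z=j]$, and define
$$
\psi_j=w_jD_j-(w_j-g)m_j,\qquad V_\tau=\mathrm E\Big[\Big(\frac{\psi_0}{h_0}-\frac{\psi_1}{h_1}\Big)^2\Big].
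$$
In this notation, SMN assert under Assumptions 1 and 2 that $\hat\Delta\xrightarrow{p}\Delta$ and that
$$
\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}N(0,V_\tau).\tag{3}
$$
To state the correct form of their theorem, set
$$
U_j=\sqrt n(\hat q_j-q_j),\qquad T_j=-\frac{\sqrt n\,\mathbb P_n[\hat w_jD_j]}{h_j},\qquad a_j=\frac{g\,m_j}{e_j}.
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, together with Assumption 3 in parts (ii) and (iii).

(i) $\hat q_j\xrightarrow{p}q_j$ for $j=0,1$, and hence $\hat\Delta\xrightarrow{p}\Delta$.

(ii) $U_j=O_p(1)$ if and only if $T_j=O_p(1)$, and in that case $U_j=T_j+o_p(1)$.

(iii) If $\hat e=e$, then $\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}N(0,V_\tau^*)$, where
$$
V^*_\tau=\sum_{j=0}^1\frac{\mathrm E[w_j^2D_j^2]}{h_j^2}
=V_\tau+\mathrm E\Big[e(1-e)\Big(\frac{a_0}{h_0}+\frac{a_1}{h_1}\Big)^2\Big].\tag{4}
$$

Appendix A.1 gives the proof. Because $e(1-e)>0$, the following is immediate from (4).

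**Corollary 1.** Under Assumptions 1 and 3, with the true PS, statement (3) holds if and only if $a_0/h_0+a_1/h_1=0$ almost surely.

### 2.4 Inverse Probability Weighting

Statement (3) already fails for $g=1$ in a randomized experiment with Gaussian outcomes.

**Proposition 1.** Let $X,\xi\sim N(0,1)$ and $Z\sim\text{Bernoulli}(1/2)$ be independent. Let $Y(0)=Y(1)=X+\xi$, $g=1$ and $\tau=1/2$. Assumptions 1–3 hold in both of the following cases.

(i) If $\hat e=e$, the limiting variance of $\sqrt n(\hat\Delta-\Delta)$ is $4\pi$, whereas $V_\tau=8\pi/3$.

(ii) If $\hat e(x)=\frac12+\frac14n^{-1/4}\operatorname{sign}(x)$, then $\sqrt n(\hat\Delta-\Delta)\xrightarrow{p}-\infty$.

The calculations are in Appendix A.2. As a check on (i), $\hat\Delta$ is there a difference of two ordinary medians. Each is based on about $n/2$ draws from $N(0,2)$ and so has asymptotic variance $2\pi/n$.

### 2.5 Series Logistic Regression

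By Proposition 1, statement (3) needs a further hypothesis on how the PS is fitted. We give one for the series logit estimator used by Hirano et al. (2003) and Firpo (2007). Write $\eta=\operatorname{logit}e$ and $\hat\eta=\operatorname{logit}\hat e$.

**Assumption 4.** The function $g$ is bounded. There are non-random linear spaces $L_n$ of functions on $\mathcal X$, of dimension $K_n=o(\sqrt n)$, such that:

(i) each of $\eta,a_0,a_1$ is at distance $o(n^{-1/4})$ from $L_n$ in $L^2(P_X)$;

(ii) $\hat e$ is computed from $(X_i,Z_i)_{i\le n}$ alone and, with probability tending to one, $\hat\eta$ belongs to $L_n$ and solves the likelihood equations
$$
\mathbb P_n[(Z-\hat e)v]=0\quad\text{for all }v\in L_n.\tag{5}
$$

**Theorem 2.** Under Assumptions 1–4, $U_j=-\sqrt n\,\mathbb P_n[\psi_j]/h_j+o_p(1)$ for $j=0,1$, and (3) holds.

This is proved in Appendix A.3. When $X$ takes finitely many values, Assumptions 2 and 4 hold automatically for the within-cell exposure frequencies, truncated to $[c/2,1-c/2]$. Indeed, $L_n$ can then be the space of all functions on $\mathcal X$, and the frequencies are consistent by the law of large numbers.

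## 3 Extension to Overlap Weights and Categorical Exposure

Assumption 2 enters the proof of Theorem 1 only through the bound
$$
|\hat w_j-w_j|\le\delta_nw_j\ \text{ at every sample point},\qquad\delta_n\xrightarrow{p}0,\tag{6}
$$
which holds with $\delta_n=\max_{i,j}|e_j(X_i)/\hat e_j(X_i)-1|$. Parts (i) and (ii) therefore apply to any nonnegative weights satisfying (6).

One example is given by the fitted overlap weights $Z(1-\hat e)$ and $(1-Z)\hat e$, for which $g=e(1-e)$ is itself estimated. They satisfy (6) with $\delta_n=\sup|\hat e-e|/c$.

The proof of parts (i) and (ii) also treats one exposure level at a time. It thus covers an exposure with finitely many levels, once Assumptions 1–3 are imposed at each level with $e_j=\Pr(Z=j\mid X)$.

## 4 Conclusion

The large sample behavior of the WQTE estimator follows from the sign of its estimating function and one variance bound. Consistency holds exactly as SMN state it. Normality with the true PS holds with $V_\tau^*$ in place of $V_\tau$. With an estimated PS, the limit is governed by the weighted averages $T_0$ and $T_1$, whose behavior is not determined by uniform consistency alone. Assumption 4 is sufficient to obtain $V_\tau$, but we do not claim that it is necessary.

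## Appendix: Proofs

### A.1 Proof of Theorem 1

For (i) and (ii), fix $j$ and drop it from the notation. The convex function (2) has the nondecreasing right derivative
$$
S(y)=\mathbb P_n[\hat w(\mathbf 1\{Y\le y\}-\tau)].
$$
Every minimizer therefore satisfies
$$
\hat q\le y\ \Longrightarrow\ S(y)\ge0,\qquad\quad \hat q>y\ \Longrightarrow\ S(y)\le0.\tag{7}
$$

*Part (i).* By (6), replacing $\hat w$ with $w$ changes $S(y)$ by at most $\delta_n\mathbb P_n[w]=o_p(1)$. The law of large numbers then gives $S(y)\xrightarrow{p}M(y)$ for each $y$. For $\varepsilon>0$, we have $M(q-\varepsilon)<0<M(q+\varepsilon)$ by (1). Hence (7) yields $\Pr(q-\varepsilon<\hat q\le q+\varepsilon)\to1$.

*Part (ii).* Fix $t\in\mathbb R$ and let $A_n=\mathbf 1\{Y\le q+t/\sqrt n\}-\mathbf 1\{Y\le q\}$. The variable $\sqrt n\,\mathbb P_n[wA_n]$ has mean $\sqrt n\,M(q+t/\sqrt n)\to ht$. Its variance is at most $\mathrm E[w^2|A_n|]$, which tends to zero by dominated convergence, because $w\le g/c$ and $Y$ has no atom at $q$. By Chebyshev's inequality, $\sqrt n\,\mathbb P_n[wA_n]\xrightarrow{p}ht$.

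All nonzero values of $A_n$ have the same sign, so (6) gives
$$
\big|\mathbb P_n[(\hat w-w)A_n]\big|\le\delta_n\big|\mathbb P_n[wA_n]\big|=o_p(n^{-1/2}).
$$
Since $\sqrt n\,S(q)=-hT$, it follows that
$$
\sqrt n\,S(q+t/\sqrt n)=h(t-T)+o_p(1).
$$
Combining this with (7), we obtain for each $t$ and each $\varepsilon>0$
$$
\Pr(U\le t,\ T\ge t+\varepsilon)\to0,\qquad\Pr(U>t,\ T\le t-\varepsilon)\to0.\tag{8}
$$

Suppose that $|U-T|>3\varepsilon$ and $\min(|U|,|T|)\le C$. Then some integer multiple $t$ of $\varepsilon$, with $|t|\le C+2\varepsilon$, lies between $U$ and $T$ at distance at least $\varepsilon$ from both. One of finitely many events of the form (8) thus occurs, and so
$$
\limsup_n\Pr(|U-T|>3\varepsilon)\le\limsup_n\Pr\{\min(|U|,|T|)>C\}.
$$
If either $U$ or $T$ is $O_p(1)$, the right side tends to zero as $C\to\infty$. This proves (ii).

*Part (iii).* When $\hat e=e$, each $T_j$ is a normalized sum of i.i.d. variables with finite variance and, by (1), mean zero. Part (ii) gives
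$$
\sqrt n(\hat\Delta-\Delta)=\sqrt n\,\mathbb P_n[\chi]+o_p(1),\qquad\chi=\frac{w_0D_0}{h_0}-\frac{w_1D_1}{h_1}.
$$
The central limit theorem applies, and $w_0w_1=0$ gives the first expression in (4). For the second, the definition of $\psi_j$ gives
$$
\chi=\Big(\frac{\psi_0}{h_0}-\frac{\psi_1}{h_1}\Big)-(Z-e)\Big(\frac{a_0}{h_0}+\frac{a_1}{h_1}\Big).
$$
The two terms are orthogonal, because $\mathrm E[\psi_j\mid X,Z]=gm_j$ depends only on $X$ and $\mathrm E[Z-e\mid X]=0$. Taking second moments proves (4). ∎

### A.2 Proof of Proposition 1

Here $e=1/2$ and $Y(j)\sim N(0,2)$, so the assumptions hold with $q_j=0$ and $h_j^{-2}=4\pi$. Both $m_j$ equal $m=\Phi(-X)-1/2$, where $\Phi$ is the standard normal distribution function. Thus $m$ is uniform on $(-1/2,1/2)$.

*Part (i).* Since $D_j^2=1/4$ and $\mathrm E[w_j^2]=2$, we have $V_\tau^*=4\pi$. Since $a_j=2m$, the last term of (4) is $16\pi\,\mathrm E[m^2]=4\pi/3$. Hence $V_\tau=8\pi/3$.

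*Part (ii).* Put $s_n=n^{-1/4}/2$. We have $\mathrm E[m\mathbf 1\{X<0\}]=-\mathrm E[m\mathbf 1\{X>0\}]=1/8$, so
$$
\mathrm E[\hat w_1D_1]=-\mathrm E[\hat w_0D_0]=\frac18\Big(\frac1{1-s_n}-\frac1{1+s_n}\Big)\ge\frac{s_n}4 .
$$
The function $\hat e$ is non-random and $\hat w_j\le4$, so each $T_j$ has bounded variance. As $\sqrt n\,s_n\to\infty$, we get $T_1\xrightarrow{p}-\infty$ and $T_0\xrightarrow{p}+\infty$. The limits (8) were derived without any tightness assumption. They give $U_1\xrightarrow{p}-\infty$ and $U_0\xrightarrow{p}+\infty$. ∎

### A.3 Proof of Theorem 2

By Theorem 1(ii) and the central limit theorem, it suffices to show that $\mathbb P_n[\hat w_jD_j-\psi_j]=o_p(n^{-1/2})$. We use the split into noise and imbalance that is customary for balancing weights (see, e.g., Fan et al., 2021):
$$
\hat w_jD_j-\psi_j=(\hat w_j-w_j)(D_j-m_j)+(\hat w_j-g)m_j .
$$

*Step 1: the noise.* Given $(X_i,Z_i)_{i\le n}$, the $n$ values of the first term are independent and centered. The conditional variance of $\sqrt n$ times their average is at most $\delta_n^2\,\mathbb P_n[w_j^2]=o_p(1)$. By the conditional Chebyshev inequality, this average is $o_p(n^{-1/2})$.

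It remains to bound $B_j=\mathbb P_n[(\hat w_j-g)m_j]$. Exchanging the exposure labels preserves the assumptions, so we take $j=1$. We work on the event in Assumption 4(ii).

*Step 2: the rate of $\hat\eta$.* Write $\|v\|_n^2=\mathbb P_n[v^2]$. Choose non-random $\eta_n,b_n\in L_n$ within $o(n^{-1/4})$ of $\eta$ and $a_1$, respectively, in $L^2(P_X)$. Put $r=\eta_n-\eta$ and $d=\hat\eta-\eta$. By Markov's inequality, $\|r\|_n$ and $\|a_1-b_n\|_n$ are $o_p(n^{-1/4})$.

Both $r$ and $d$ belong to $L_n^+=L_n+\operatorname{span}(\eta)$. For any fixed bounded function $u$ of $X$,
$$
\sup\big\{|\mathbb P_n[(Z-e)uv]|:\ v\in L_n^+,\ \|v\|_n\le1\big\}=o_p(n^{-1/4}).\tag{9}
$$
To see this, condition on $X_1,\dots,X_n$ and take a $\|\cdot\|_n$-orthonormal basis $(v_k)$ of the restriction of $L_n^+$ to these points. The squared supremum equals $\sum_k(\mathbb P_n[(Z-e)uv_k])^2$. Its conditional mean is at most $(K_n+1)\sup u^2/n=o(n^{-1/2})$, which gives (9).

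By Assumptions 1 and 2, $\eta$ and $\hat\eta$ take values in a fixed bounded interval. Hence, for a constant $\kappa>0$ and uniformly on $\mathcal X$,
$$
(\hat e-e)d\ge\kappa d^2,\qquad|\hat e-e|\le|d|,\qquad \frac e{\hat e}=e+(1-e)\exp(-d)=1-(1-e)d+O(d^2).\tag{10}
$$
Apply (5) to $v=d-r\in L_n$, and then (9) with $u=1$:
$$
\begin{aligned}
\kappa\|d\|_n^2\le\mathbb P_n[(\hat e-e)d]&=\mathbb P_n[(\hat e-e)r]+\mathbb P_n[(Z-e)(d-r)]\\
&\le\|d\|_n\|r\|_n+o_p(n^{-1/4})\,(\|d\|_n+\|r\|_n).
\end{aligned}
$$
Thus either $\|d\|_n\le\|r\|_n$ or $\kappa\|d\|_n\le\|r\|_n+o_p(n^{-1/4})$. It follows that $\|d\|_n=o_p(n^{-1/4})$.

*Step 3: the imbalance.* We have $(\hat w_1-g)m_1=(Z-\hat e)\,a_1e/\hat e$, and $a_1$ is bounded. Using (5) with $v=b_n$, and then (10),
$$
B_1=\mathbb P_n\big[(Z-\hat e)\{a_1-b_n-(1-e)a_1d\}\big]+O(\|d\|_n^2).
$$
Both $\hat e-e$ and the expression in braces have $\|\cdot\|_n$-norm $o_p(n^{-1/4})$. The Cauchy–Schwarz inequality therefore gives
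$$
B_1=\mathbb P_n[(Z-e)(a_1-b_n)]-\mathbb P_n[(Z-e)(1-e)a_1d]+o_p(n^{-1/2}).
$$
The first term has mean zero and variance $o(1/n)$. By (9) with $u=(1-e)a_1$, the second is $o_p(n^{-1/4})\|d\|_n=o_p(n^{-1/2})$. Hence $B_1=o_p(n^{-1/2})$. ∎
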